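# Tight Bounds on Partial Policy Iteration for $L_1$-Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial policy iteration (PPI) solves robust Markov decision processes (MDPs) at the rate of value iteration when progress is measured per policy improvement. Each improvement, however, is followed by the approximate solution of an MDP for nature. This paper determines the total worst-case cost of PPI when that MDP is solved by warm-started policy iteration. For an effective horizon $H$ and a high precision $\delta$, PPI must solve $(3+o(1))H^2\ln H\ln(1/\delta)$ linear systems on $L_1$-robust MDPs, even if its tolerances are chosen with full knowledge of the instance. A geometric sequence of tolerances attains this bound. Value iteration needs only $(1+o(1))H\ln(1/\delta)$ Bellman updates. We also find the exact dependence on the diameter of the ambiguity set, give hard instances of size nearly linear in $H$, and show that no other order of greedy updates by the agent and nature avoids the quadratic growth.

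## 1 Introduction

Robust Markov decision processes (RMDPs) protect a policy against an adversary, called nature, who picks the transition probabilities from an ambiguity set (Iyengar, 2005; Wiesemann et al., 2013). Ho, Petrik, and Wiesemann (2021) solve large RMDPs with $L_1$-ambiguity sets by combining fast Bellman updates with *partial policy iteration* (PPI). PPI alternates between improving the agent's policy and evaluating it. The $k$-th evaluation is an ordinary MDP controlled by nature, which is solved to a tolerance $\epsilon_k$. Ho et al. prove that if the tolerances decay like $\gamma^{ck}$, where $\gamma$ is the discount factor and $c>1$, then the optimality gap after $k$ improvements is $O(\gamma^k)$.

This guarantee does not count the work inside the evaluations. A main attraction of PPI is that nature's MDP can be solved by policy iteration, as in the inventory experiments of Ho et al. Every step of this inner method takes one Bellman policy update and one linear system. Multiplying the bounds for the two loops gives roughly $H^2$ steps, where $H=1/(1-\gamma)$. One might expect this product to be loose. Consecutive evaluations are similar, each can start where the previous one ended, and the tolerances can be tuned. We show that none of this helps in the worst case.

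Our first contribution is the exact asymptotic cost of PPI. Suppose that any two plausible transition distributions of a state-action pair are within total variation distance $\tau$. For fixed $\tau$, the number of linear systems needed to find a $\delta$-optimal policy is
$$(3+o(1))\,\tau H^2\ln H\,\ln(1/\delta).$$
The lower bound holds for every rule that decides when to stop an evaluation. It needs only two actions per state and unweighted norms, and it applies to both sa-rectangular and s-rectangular sets. The matching upper bound uses tolerances that decay slightly more *slowly* than $\gamma^k$. Every fixed sequence with $c>1$ is worse and costs $\Omega(\ln^2(1/\delta))$.

Our second contribution is a family of small hard instances. The instances behind the sharp constant are exponentially large. At the price of a constant factor, $O(H\ln H\ln(1/\delta))$ states suffice to defeat all stopping rules at once.

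Our third contribution is a lower bound for every order of updates. Let an algorithm decide, before each linear system, whether the agent, nature, or both switch to greedy choices. Every such algorithm needs $\Omega(H^2\ln H\ln(1/\delta))$ linear systems.

Section 2 discusses earlier work, and Section 3 defines the model and states the main theorem. Section 4 proves the upper bound. Section 5 develops the components of our instances, and Sections 6–8 prove the three lower bounds. Section 9 concludes.

**Notation.** Vector inequalities hold componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. We write $u(s)$ for a component of $u$ and $\operatorname{sp}(u)=\max_s u(s)-\min_s u(s)$.

## 2 Related Work

We review methods that interleave the updates of two players, and then the known bounds on policy iteration.

With exact evaluations, PPI is the method of Hoffman and Karp (1966), known for RMDPs as robust policy iteration (Iyengar, 2005). With one inner step per evaluation, it is the method of Pollatschek and Avi-Itzhak (1969), which can cycle (van der Wal, 1978). Condon (1993) and Badger et al. (2025) give counterexamples to several other variants. Convergent alternatives mix in value iteration, either as the evaluation method (van der Wal, 1978; Kaufman and Schaefer, 2013), as lookahead (Winnicki and Srikant, 2023), or as a safeguard (Badger et al., 2025). The known counterexamples refute individual algorithms. Our bounds cover every choice between the two extremes, including all convergent ones, and they locate the number of inner steps at which convergence becomes guaranteed.

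For a fixed discount factor, nested policy iteration is strongly polynomial for turn-based games (Hansen et al., 2013) and for sa-rectangular $L_1$-sets (Asadi et al., 2026; Zhong and Ye, 2026a). These analyses bound the two loops separately. When $\gamma$ approaches one, policy iteration can need exponentially many improvements in the number of states (Friedmann, 2009; Fearnley, 2010; Zhong and Ye, 2026b). Such lower bounds count improvements, so at precision $\delta$ they cannot exceed $O(H\ln(H/\delta))$. We know of no earlier lower bound that is superlinear in $H$ and holds for all tolerances.

Our bounds concern algorithms rather than the problem itself. Polyhedral sa-rectangular RMDPs can be solved in polynomial time by other means (Suilen and Pérez, 2026). Faster Bellman updates (Ho et al., 2026) lower the cost of a step but do not change the number of steps.

Several of our tools have precedents. Bounds on inexact policy iteration in terms of Bellman residuals appear in Munos (2003) and Gargiani et al. (2024). Splitting off the common part of two transition matrices is a classical device; see Porteus (1975). Our chains of relays resemble the example of Bertsekas and Tsitsiklis (1996) for approximate policy iteration, and our timers play the role of the deceleration lanes of Friedmann (2009).

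## 3 Robust Markov Decision Processes

An RMDP has finitely many states, a finite action set in each state, rewards $r_{s,a,s'}$, a discount factor $\gamma\in(0,1)$, and an ambiguity set $\mathcal P$ of transition kernels. As in Ho et al. (2021), $\mathcal P$ is defined by weighted $L_1$-distances to a nominal kernel $\bar p$. The *sa-rectangular* and *s-rectangular* sets impose, respectively,
$$\|p_{s,a}-\bar p_{s,a}\|_{1,w_{s,a}}\le\kappa_{s,a}\quad\forall s,a \qquad\text{and}\qquad \sum_a\|p_{s,a}-\bar p_{s,a}\|_{1,w_{s,a}}\le\kappa_s\quad\forall s.$$

A randomized policy $\pi$ and a kernel $p$ determine expected rewards $r_{\pi,p}$ and a transition matrix $P_{\pi,p}$. Define
$$T_{\pi,p}v=r_{\pi,p}+\gamma P_{\pi,p}v,\qquad \mathfrak L_\pi v=\min_{p\in\mathcal P}T_{\pi,p}v,\qquad \mathfrak Lv=\max_\pi\mathfrak L_\pi v.$$
These operators are monotone $\gamma$-contractions, and adding $\mathbf 1$ to their argument adds $\gamma\mathbf 1$ to their value. Their fixed points $v(\pi,p)$, $v_\pi$ and $v^\star$ satisfy $v_\pi\le v(\pi,p)$ and $v_\pi\le v^\star$ (Ho et al., 2021, Section 3 and Appendix A). A policy is *$\delta$-optimal* if $\|v^\star-v_\pi\|\le\delta$.

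For $\tau\in(0,1]$, let $\mathcal C(\gamma,\tau)$ be the class of such RMDPs whose rewards lie in $[-1,1]$ and which satisfy $\frac12\|p_{s,a}-p'_{s,a}\|_1\le\tau$ for all $p,p'\in\mathcal P$ and all $s,a$. Unweighted sets with budget $\kappa>0$ qualify with $\tau=\min\{1,\kappa\}$. We use the abbreviations
$$H=\frac1{1-\gamma},\qquad G=1+\gamma\tau H,\qquad \theta=1-\frac1G=\frac{\gamma\tau}{1-\gamma+\gamma\tau}.$$
The quantities $G\le H$ and $\theta\le\gamma$ act as nature's horizon and discount factor.

> **Algorithm 1: PPI with policy iteration as the evaluation method**
>
> Set $u^0=0$ and $n=0$. For $k=1,2,\dots$:
>
> 1. *Improvement.* Choose $\pi_k$ with $\mathfrak L_{\pi_k}u^n=\mathfrak Lu^n$.
> 2. *Evaluation.* Choose $p\in\mathcal P$ with $T_{\pi_k,p}u^n=\mathfrak L_{\pi_k}u^n$, solve for $u^{n+1}=v(\pi_k,p)$, and increase $n$ by one. Repeat until the stopping rule applies.

The index $n$ counts linear systems, and we call it *time*. The stopping rule of Ho et al. is
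$$\|\mathfrak L_{\pi_k}u^n-u^n\|\le(1-\gamma)\epsilon_k. \tag{1}$$
We allow any rule. A *run* is an execution in which evaluation $k$ takes some number $m_k\ge1$ of steps, and $(m_1,m_2,\dots)$ is its *pattern*. Put $n_k=1+m_1+\dots+m_{k-1}$. *Phase* $k$ consists of the times $n_k,\dots,n_{k+1}-1$, and phase $0$ consists of time $0$. We say that an improvement occurs at each time $n_k$.

The *cost* of a run is the first time at which it uses a $\delta$-optimal policy. The run does not have to recognize that policy. Let $N^\star(\gamma,\tau,\delta)$ be the supremum, over $\mathcal C(\gamma,\tau)$, of the cost of the cheapest run.

**Theorem 1.** *Suppose that $H\to\infty$, $G\ge12$, and $\ln(1/\delta)/\ln H\to\infty$. For either type of rectangularity,*
$$N^\star(\gamma,\tau,\delta)=(1+o(1))\cdot H\ln(1/\delta)\cdot\frac{\ln(G^2H)}{\ln(1/\theta)}.$$

For fixed $\tau$, the last factor is $(3+o(1))\tau H\ln H$. In comparison, robust value iteration yields a $\delta$-optimal greedy policy after $\lceil H\ln(2H^2/\delta)\rceil$ updates. The last factor is thus the overhead of PPI over this guarantee. We prove Theorem 1 in Section 6.

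## 4 Optimal Tolerances

This section gives tolerances that attain the bound of Theorem 1.

**Theorem 2.** *Fix $\alpha\in(0,1/2]$ and let*
$$\rho=\gamma\Bigl(1+\frac\alpha H\Bigr),\qquad \epsilon_k=2\alpha\rho^{k-1},\qquad M=2+\left\lceil\frac{\ln\bigl(G^2H/(\alpha\gamma)\bigr)}{\ln(1/\theta)}\right\rceil.$$
*On $\mathcal C(\gamma,\tau)$, Algorithm 1 with the rule (1) satisfies $m_k\le M$ and $\|v^\star-v_{\pi_k}\|\le2H\rho^{k-1}$ for all $k$. The same bound on the gap holds if every evaluation takes at least $M$ steps.*

Note that $\gamma<\rho\le1-(1-\alpha)/H$. The proof relies on the following description of a single evaluation.

**Lemma 3.** *Let $w^1,w^2,\dots$ be the iterates of an evaluation of $\pi$ that starts from $w^0$. For $m\ge2$,*
$$0\le w^m-\mathfrak L_\pi w^m\le(\gamma\tau)^2H\,\theta^{m-2}\operatorname{sp}(w^0-v_\pi)\,\mathbf 1.$$

*Proof.* Two transition matrices $P,P'$ of the policy $\pi$ satisfy
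$$(P-P')z\le\tau\operatorname{sp}(z)\mathbf 1\quad\text{for all }z, \tag{2}$$
$$Pz-P'(z-z')\le\bigl(\tau\|z\|+(1-\tau)\|z'\|\bigr)\mathbf 1\quad\text{for all }z\ge z'\ge0. \tag{3}$$
Indeed, the entrywise minimum $C$ of $P$ and $P'$ has row sums of at least $1-\tau$. This gives (2), and the left side of (3) is at most $(P-C)z+Cz'$.

Let $T^j$ and $P^j$ be the operator and the matrix of step $j$. Let $P^\star$ belong to a worst-case kernel for $v_\pi$, and put $d^j=w^j-v_\pi$. We have $w^{j+1}=\mathfrak L_\pi w^j-\gamma P^{j+1}(w^j-w^{j+1})$ and $\mathfrak L_\pi w^j\le v_\pi+\gamma P^\star d^j$. Hence
$$0\le d^{j+1}\le\gamma P^\star d^j-\gamma P^{j+1}(d^j-d^{j+1}).$$
For $j=0$, inequality (2) gives $\|d^1\|\le\gamma\tau H\operatorname{sp}(d^0)$. For $j\ge1$ we have $T^{j+1}w^j=\mathfrak L_\pi w^j\le T^jw^j=w^j$, so $d^{j+1}\le d^j$. Inequality (3) then gives $\|d^{j+1}\|\le\theta\|d^j\|$. Finally, $T^mw^{m-1}\le T^{m+1}w^{m-1}$ and (2) imply
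$$w^m-\mathfrak L_\pi w^m=T^mw^m-T^{m+1}w^m\le\gamma(P^m-P^{m+1})(d^m-d^{m-1})\le\gamma\tau\|d^{m-1}\|\mathbf 1.\qquad\blacksquare$$

*Proof of Theorem 2.* Put $E_k=2H\rho^{k-1}$, so that $\epsilon_k=\alpha E_k/H$ and $E_{k+1}=\gamma(E_k+\epsilon_k)$. Let $v_k$ be the last iterate of phase $k$. We show by induction that
$$\|v^\star-v_{\pi_k}\|\le E_k\qquad\text{and}\qquad\operatorname{sp}(v_{k-1}-v_{\pi_k})\le E_k/\gamma.$$
Both claims hold for $k=1$, because the values of all policies lie in $[-H,H]$.

Assume that they hold for $k$. By Lemma 3, the residual after $m\ge M$ steps is at most $G^2\theta^{M-2}E_k/(\gamma H)\le\alpha E_k/H^2$. Thus (1) holds from step $M$ on, and $v_k$ satisfies (1). It follows that
$$\mathfrak L_{\pi_{k+1}}(v_k-\epsilon_k\mathbf 1)\ge\mathfrak L_{\pi_k}v_k-\gamma\epsilon_k\mathbf 1\ge v_k-\epsilon_k\mathbf 1,$$
and therefore $v_{\pi_{k+1}}\ge v_k-\epsilon_k\mathbf 1$. We also have $v_k\ge v_{\pi_k}\ge v^\star-E_k\mathbf 1$. Applying $\mathfrak L_{\pi_{k+1}}$ gives
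$$v_{\pi_{k+1}}\ge\mathfrak Lv_k-\gamma\epsilon_k\mathbf 1\ge v^\star-E_{k+1}\mathbf 1.$$
The components of $v_k-v_{\pi_{k+1}}$ lie in $[-E_k,\epsilon_k]$, which proves the second claim. $\blacksquare$

## 5 Building Blocks for Hard Instances

We describe our instances as networks with finitely many choices and show that every network can be realized as an $L_1$-robust MDP. From now on, $H\ge100$, $G\ge12$, and
$$\lambda=\gamma-H^{-2}\ge1-1.01/H.$$

### 5.1 Networks

A *network* has finitely many states. Each state $s$ has one or two actions, of which at most one is a gate. An action consists of one or more *options*.

- The action $\operatorname{move}(s',r)$ has one option, which earns $r$ and leads to $s'$.
- The action $\operatorname{gate}(b;\,s_1{:}g_1,\dots,s_l{:}g_l)$ has distinct targets $s_j\ne s$, and nature picks the option. To *pass* to $s_j$ earns $\gamma\tau g_j$ and leads to $s_j$ with probability $\tau$ and to $s$ otherwise. To *hold* earns $b/H$ and stays at $s$. If $b=\infty$, holding is not available.

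A *sink* $o$ has the single action $\operatorname{move}(o,0)$. We require that all option rewards lie in $[-3,3]$ and that every state has an action whose options all have nonnegative rewards.

A *configuration* selects one option in each state. Let $u$ be its value function. The *Q-value* of an option is its reward plus $\gamma$ times the expectation of $u$ at the next state. The *worth* of a move, a hold, and a pass is, respectively,
$$r+\gamma u(s'),\qquad b,\qquad\theta\bigl(g_j+u(s_j)\bigr).$$
A direct calculation shows that
$$Q-u(s)=\chi\cdot\bigl(\text{worth}-u(s)\bigr),\qquad\text{where }\chi=1,\ 1/H,\ G/H,\text{ respectively}. \tag{4}$$
In particular, $u(s)$ is the worth of the option in use. If the gate in use has two options, then their Q-values are ordered like their worths.

A network comes with an initial configuration. In a run of the network, the configuration at time $n+1$ is determined by the value $u^n$ at time $n$. Nature picks an option of least Q-value in every gate. If an improvement occurs at time $n+1$, the agent then picks an action of largest Q-value in every state. Otherwise the actions are kept. Ties are broken arbitrarily.

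**Lemma 4.** *For every network and every $\delta>0$, there is an RMDP in $\mathcal C(\gamma,\tau)$ with the same states and actions, unit weights, and all budgets equal to $2\tau$, such that the following hold for either type of rectangularity.*

1. *Every run of Algorithm 1 visits the configurations of a run of the network with the same pattern. Its Bellman residuals are those of the network divided by $2H^2$, up to an error that can be made arbitrarily small.*
2. *A policy is not $\delta$-optimal if some configuration with the same actions has a value of at most $-3H^2\delta$ in some state.*

*Proof.* We first remove ties. Fix a configuration and two options of one state. The difference of their Q-values is affine in the option rewards. It is not constant, since one of the two options is unused and its reward does not affect $u$. There are finitely many such differences. An arbitrarily small generic perturbation of the option rewards therefore removes all ties and preserves all strict comparisons. Every run of the perturbed network is then a run of the original one, and all its configurations satisfy $\|u\|\le4H$.

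Next, we define the RMDP. Each action has a deterministic nominal successor $s_0$ with a reward $r_0$. For a move, these are its destination and its reward. For a gate at $s$, we take $s_0=s$ and let $r_0$ be the reward of holding, or $9H$ if $b=\infty$. The transition to a target whose pass earns $r_j$ has the reward $(r_j-(1-\tau)r_0)/\tau$. All remaining transitions have the reward $r_0+9H$. Since $\tau\ge11/H$, these rewards lie in $[-H^2,H^2]$.

The ball of radius $2\tau$ consists of the distributions that put mass at least $1-\tau$ on $s_0$, so its total variation diameter is at most $\tau$. Each vertex puts the remaining mass $\tau$ on one state. The vertices for $s_0$ and for the targets reproduce the options. When $\|u\|\le4H$, every other vertex has a larger Q-value than the vertex for $s_0$. If $b=\infty$, the vertex for $s_0$ in turn has a larger Q-value than every pass. Nature's unique best response is therefore its choice in the network. Moves consume no budget and each state has at most one gate, so the same holds for the s-rectangular set. In the absence of ties, the greedy policy is unique and deterministic.

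The policy that uses actions with nonnegative option rewards shows that $v^\star\ge0$, up to the effect of the perturbation. Since $v_\pi\le v(\pi,p)$, a policy as in part 2 has a gap of more than $2H^2\delta$ if the perturbation is small enough.

Finally, let $u^0$ be the value of the initial configuration, and replace each reward by
$$\bigl(r_{s,a,s'}+\gamma u^0(s')-u^0(s)\bigr)/(2H^2)\in[-1,1].$$
This maps every value function $u$ to $(u-u^0)/(2H^2)$ and preserves all greedy choices. In particular, the initial value becomes $0$. $\blacksquare$

We will repeatedly add states to a network without changing the old ones. This does not affect the behavior of the old states. The initial options of new states are arbitrary unless we specify them.

### 5.2 Amplifiers and Timers

An *amplifier* is a state $y$ with a move and the action $\operatorname{gate}(B;x{:}0)$, where $0<B<\infty$. It turns a small rise in the value of $x$ into a large overestimate that lasts for one step.

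**Lemma 5.** *Let $u=u^n$, and let $\omega$ be the worth of the move of $y$ at time $n$.*

*(a) If $y$ does not hold and $\theta u(x)<\omega$, an improvement at time $n+1$ makes $y$ use its move.*

*(b) If $y$ uses its move, $u(x)=0$ and $\omega<-B/(G-1)$, an improvement at time $n+1$ makes $y$ hold.*

*(c) If $y$ uses its gate and $\theta u(x)<B$, or if $y$ uses its move and $u(x)\le\omega$, then $y$ does not hold at time $n+1$.*

*(d) If $y$ uses its gate, $u(x)=0$ and $\omega<0$, then $y$ passes at time $n+1$.*

*Proof.* In (a), $u(y)$ equals $\omega$ or $\theta u(x)$. In both cases, (4) shows that the pass has a Q-value below $\omega$. For the other parts, note that
$$Q(\text{hold})-Q(\text{pass})=\bigl[B-(G-1)(u(x)-u(y))\bigr]/H.$$
In (b), this difference is negative, and $Q(\text{hold})>u(y)=\omega$ by (4). In the second case of (c), it is positive. In the first case of (c), the gate is in use and the pass has the smaller worth. In (d), nature passes by (c), and $Q(\text{pass})\ge0>\omega$ because $u(y)\in\{0,B\}$. $\blacksquare$

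A *timer* of height $B$ and length $\ell$ on a state $t_0$ consists of states $t_1,\dots,t_\ell$. The only action of $t_j$ is $\operatorname{gate}(\theta^j\beta_j;\,t_{j-1}{:}0)$, where $B=\beta_0>\beta_1>\dots>\beta_\ell>B/2$. A timer makes a brief overestimate persist.

**Lemma 6.** *Suppose that $u^n(t_0)=B$. Then $t_j$ holds at the times $n+1,\dots,n+j$, and its value exceeds $\theta^jB/2$ at the times $n,\dots,n+j$. If $t_0$ has value $0$ after time $n$, then $t_j$ has value $0$ after time $n+j$.*

*Proof.* We show by induction on $j$ that $u(t_j)\ge\theta^j\beta_j$ at the times $n,\dots,n+j$. If this is true for $j-1$, then the pass of $t_j$ is worth more than its hold at the times $n,\dots,n+j-1$. Thus $t_j$ holds at the times $n+1,\dots,n+j$, and both of its options are worth at least $\theta^j\beta_j$ at time $n$. For the last claim, $t_j$ passes one step after the value of $t_{j-1}$ has become $0$. $\blacksquare$

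## 6 Lower Bound: Arbitrary Tolerances

This section proves the lower bound that matches Theorem 2.

**Theorem 7.** *Let $J$ be an integer with $4\le J\le H/10$, and let*
$$m^\star=2+\frac{\ln\bigl(G^2H/(110J)\bigr)}{\ln(1/\theta)}.$$
*For every $\delta>0$, there is an RMDP in $\mathcal C(\gamma,\tau)$ with at most two actions per state on which every run costs more than*
$$(J-3)\,m^\star\left(\frac{\ln\bigl(1/(3H^2\delta)\bigr)}{J\ln(1/\lambda)}-1\right). \tag{5}$$

The proof passes an error from phase to phase. Ordinarily, the error loses a fraction of about $1/H$ in each phase. An amplifier, however, creates an overestimate that is about $G$ times larger than the error, and a timer preserves a fraction $\theta^m$ of it for $m$ steps. If the evaluation stops then, the agent is misled into a cycle, which multiplies the remainder by $G$ again. The error recovers its loss when $G^2\theta^m$ exceeds $1/H$ by a constant factor. This explains the term $\ln(G^2H)$.

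### 6.1 Propagating an Error

Fix a pattern. A *token* $(k,e)$ is a state $x$ of some network such that, in every run with this pattern, $x$ has the value $-e$ at the last time of phase $k$ and the value $0$ ever after. Scaling down all rewards turns a token $(k,e)$ into a token $(k,e')$ for any $e'\in(0,e)$. A state with the actions $\operatorname{move}(o,0)$ and $\operatorname{move}(o,-1)$ that starts with the latter is a token $(0,1)$.

Let $x$ be a token $(k,e)$ and let $0<d<\gamma e$. A *relay* is a new state with the actions $\operatorname{move}(x,0)$ and $\operatorname{move}(o,-d)$. It uses the second action in phase $k+1$ and the first one afterwards, so it is a token $(k+1,d)$. Its value is $-d$ throughout phase $k+1$ and at most $-d$ at the end of phase $k$. Unless stated otherwise, we take $d=\lambda e$.

**Lemma 8.** *Let $F=1+2J/H$. If there is a token $(k-3,e)$ with $e\le1$, and if $m_k\le m^\star$, then there is a token $(k+1,Fe)$.*

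*Proof.* We state all new parameters and values in units of $e$. Note that $1<F\le1.2$.

*Step 1: an overestimate at time $n_k$.* Two relays give a token $x_1$ of type $(k-2,\lambda)$ and a token $x_2$ of type $(k-1,\lambda^2)$. Add an amplifier $y$ with the actions $\operatorname{move}(o,-1/2)$ and $\operatorname{gate}(B;x_1{:}0)$, where $B=G/3$.

We have $u(x_1)\le-\lambda$ at the end of phase $k-3$ and throughout phase $k-2$. By Lemma 5(c), $y$ does not hold in phase $k-2$. Since $\theta\lambda>1/2$, part (a) shows that $y$ uses its move in phase $k-1$. By parts (b) and (d), $y$ has the value $B$ at time $n_k$ and the value $0$ afterwards.

If $m_k=1$, add a state with the actions $\operatorname{move}(o,0)$ and $\operatorname{move}(y,-F)$. Since $\gamma B>F$, it uses the second action in phase $k+1$ and the first one afterwards. It is the required token. Assume from now on that $m_k\ge2$.

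*Step 2: an overestimate that ends with the phase.* Add a timer of height $B$ and length $m_k-2$ on $t_0=y$. Append $i\ge0$ states, each with a single move of reward $0$ to its predecessor, and call the last state $t$. Because $m_k\le m^\star$ and $\gamma\ge110/120$, we can choose $i$ such that
$$\mu=\gamma^i\theta^{m_k-2}\in\left[\frac{110J}{G^2H},\ \frac{120J}{G^2H}\right].$$
In particular, $\mu\le1/12$. At the end of phase $k-1$ we have $u(y)=-1/2$, and hence $u(t)\ge-\mu/2$. Lemma 6 gives
$$u^n(t)>\mu G/6\ \text{ for }n_k\le n\le n_{k+1}-2,\qquad u^n(t)=0\ \text{ for }n\ge n_{k+1}-1. \tag{6}$$

*Step 3: a harmful cycle.* Put $d=\lambda^3-\mu\in(0.88,1)$ and add three states:
$$\begin{aligned}q&:\ \operatorname{move}(x_2,0),\ \ \operatorname{move}(t,-d);\\ z&:\ \operatorname{move}(q,0),\ \ \operatorname{move}(w,-\lambda d);\\ w&:\ \operatorname{gate}(\infty;\,x_2{:}0,\ z{:}g).\end{aligned}$$
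We choose $g$ so that the cycle through $z$ and $w$ gives $z$ the value $-F$. That is, $-F=-\lambda d+\gamma\theta(g-F)$, or
$$g=\lambda d-\frac{1-\gamma\theta}{\gamma\theta}\,(F-\lambda d).$$
The fraction is at most $3/G$, and $0<F-\lambda d\le4J/H+\mu<1/2$. Thus $0<g<\lambda d$, and
$$0<\gamma d-g\le\frac1{H^2}+\frac3G\Bigl(\frac{4J}H+\mu\Bigr)\le\Bigl(\frac{13}{110}+\frac3{144}\Bigr)\mu G<\frac{\gamma^2\mu G}6. \tag{7}$$

At the end of phase $k-1$, the first move of $q$ is worth $-\gamma\lambda^2\in(-1,-\lambda^3)$, and its second move is worth at least $-d-\mu/2>-\lambda^3$. Hence $u(q)>-1$ at that time, and $q$ uses its second move in phase $k$. From phase $k+1$ on, $q$ uses its first move and has the value $0$.

We claim that $z$ uses its first move in phase $k$. At the end of phase $k-1$, that move is worth $\gamma u(q)>-1$. The second move is worth less in each of the three possible cases:

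- If $w$ passes to $x_2$, it is worth $-\lambda d-\gamma\theta\lambda^2<-1$.
- If $w$ passes to $z$ and $z$ uses its second move, it is worth $-F<-1$.
- If $w$ passes to $z$ and $z$ uses its first move, it is worth $-F+\gamma\theta(u(z)+F)<u(z)=\gamma u(q)$.

In phase $k$ we therefore have $u(x_2)=0$ and $g+u(z)=g-\gamma d+\gamma^2u(t)$. By (6) and (7), the latter quantity is positive at time $n_{k+1}-2$ and negative at time $n_{k+1}-1$. So $w$ passes to $x_2$ and has the value $0$ at time $n_{k+1}-1$, but it passes to $z$ at time $n_{k+1}$. In the improvement at time $n_{k+1}$, the agent compares the worths $-\gamma d<-\lambda d$ at $z$ and picks the second move.

The cycle is now closed and $u(z)=-F$. It stays closed throughout phase $k+1$, because $g-F<0$. At every later improvement, the first move of $z$ is worth $0$, and the second is worth at most $-\lambda d+\gamma\theta g<0$. Hence $z$ is a token $(k+1,F)$. $\blacksquare$

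*Proof of Theorem 7.* Fix a pattern, and let block $i\ge0$ consist of the phases $iJ+1,\dots,(i+1)J$. Call the block *long* if $m_k>m^\star$ for all $k$ with $iJ+3\le k\le iJ+J-1$. A long block contains more than $(J-3)m^\star$ times.

Suppose that there is a token $(iJ,e)$ with $e\le1$. If block $i$ is long, then $J$ relays give a token $((i+1)J,\lambda^Je)$. Otherwise, we cross the block with $J-4$ relays and one application of Lemma 8. Since
$$F\lambda^{J-4}\ge(1+2J/H)(1-1.01J/H)\ge1,$$
we obtain a token $((i+1)J,e)$ after scaling.

Now consider a time $n\ge1$ whose block is preceded by $D$ long blocks, so that $D\le n/((J-3)m^\star)$. Starting from the token $(0,1)$, and using only relays within the block of $n$, we obtain a state $x$ with
$$u^n(x)\le-\lambda^{J(D+1)}. \tag{8}$$
If $n$ is at most (5), the right side is at most $-3H^2\delta$.

This network depends on $n$ and on the pattern. However, there are only finitely many pairs of a time $n$ up to (5) and a set of improvement times in $\{1,\dots,n\}$. Extend each such set to a pattern, build its network, and take the disjoint union of all these networks. A run of the union restricts to a run of each component. At every time up to (5), some component therefore satisfies (8). Lemma 4 completes the proof. $\blacksquare$

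*Proof of Theorem 1.* Take $\alpha=1/\ln H$ and $J=\lceil\ln H\rceil$. Both $M$ and $m^\star$ then equal $(1+o(1))\ln(G^2H)/\ln(1/\theta)$. Theorem 2 bounds the cost from above by $1+M\lceil H\ln(2H/\delta)/(1-\alpha)\rceil$. Theorem 7 bounds it from below by (5), in which $1/\ln(1/\lambda)=(1+o(1))H$. The ratio of the two bounds tends to one. $\blacksquare$

### 6.2 Consequences for Common Stopping Rules

A natural implementation limits the number of inner steps. The next result determines the necessary limit up to an additive term of $7G$.

**Corollary 9.** *Let $m^\star$ be defined with $J=4$. If all evaluations take at least $m^\star+7G$ steps, then the gap of $\pi_k$ is at most $2H(1-\frac1{2H})^{k-1}$. On the other hand, for every $n$ there is an RMDP in $\mathcal C(\gamma,\tau)$ on which no run with all $m_k\le m^\star$ finds a $1/(4H^2)$-optimal policy by time $n$.*

*Proof.* For $\alpha=1/2$, we have $M-m^\star\le1+G\ln(880/\gamma)\le7G$, so the first claim follows from Theorem 2. For the second claim, apply (8) with $D=0$, note that $\lambda^4>3/4$, and take the union over the relevant patterns as before. $\blacksquare$

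The following result applies to the tolerances in the convergence theorem of Ho et al. (2021), and also to exact evaluations. It contrasts with the cost $O(\ln(1/\delta))$ that Theorem 2 gives for fixed $\gamma$ and $\tau$.

**Corollary 10.** *Fix $\gamma$, $\tau$, $c>1$, and tolerances with $\epsilon_{k+1}\le\gamma^c\epsilon_k$. Under the rule (1), the worst-case cost on $\mathcal C(\gamma,\tau)$ is $\Omega(\ln^2(1/\delta))$ as $\delta\to0$.*

*Proof.* Pick $\nu$ with $\max\{\gamma^c,\lambda\}<\nu<\gamma$, and let $K=\lfloor\ln(3H^2\delta)/\ln\nu\rfloor$. A chain of relays gives tokens $(k,\nu^k)$ for all $k\le K$, so none of the first $K$ policies is $\delta$-optimal. For each $k=3,\dots,K$, add the amplifier from Step 1 of Lemma 8, in units of $\nu^{k-3}$, and put a timer of length $K$ on it. This network does not depend on the pattern.

At time $n_k+j$, where $0\le j\le K$, the state $t_j$ of the $k$-th timer holds while its target has the value $0$. By (4), its residual is at least $G^2\theta^j\nu^k/(6H)$. In the RMDP of Lemma 4, the residual therefore exceeds $\theta^j\nu^k/H^3$. Evaluation $k$ can stop at this time only if $\theta^j\le H^2\epsilon_1\gamma^{c(k-1)}\nu^{-k}$. Thus $m_k\ge\min\{K,\,c'k-c''\}$ for constants $c'>0$ and $c''$. Summing over $k\le K$ gives $\Omega(K^2)$. $\blacksquare$

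## 7 Lower Bound: Small Instances

The instance of Theorem 7 has a separate component for each pattern. We now give a small instance in which a premature improvement undoes earlier progress.

**Theorem 11.** *Let $G\ge200$ and $D=\lfloor\log_2(1/(3H^2\delta))\rfloor\ge1$. There is an RMDP in $\mathcal C(\gamma,\tau)$ with at most $D(H+G\ln G)$ states and at most two actions per state on which every run costs at least*
$$\tfrac15\,D\,H\,(G-1)\ln(G/20).$$

For $\tau=1$ and $D=1$, this is $\Omega(S^2/\ln S)$ linear systems on $S$ states.

The network consists of $D$ *modules*. To define a module, put
$$K=\lfloor H/4\rfloor+1,\qquad\ell=\left\lfloor\frac{\ln(G/20)}{\ln(1/\theta)}\right\rfloor,\qquad B=\frac G3,\qquad c_i=2+\frac{4(K-i)}H,$$
and pick $1>d_2>\dots>d_K>1/2$. Note that $2\le c_i\le3$ and $20/G\le\theta^\ell\le1/8$. A module reads an external *input* state $x_0$ and has the states
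$$\begin{aligned}x_i&:\ \operatorname{move}(x_{i-1},0),\ \ \operatorname{move}(t_\ell,-c_i)&&(1\le i\le K),\\ y_i&:\ \operatorname{gate}(B;x_{i-1}{:}0),\ \ \operatorname{move}(t_\ell,-d_i)&&(2\le i\le K),\\ t_0&:\ \operatorname{gate}(\infty;\,y_2{:}0,\dots,y_K{:}0),\end{aligned}$$
together with a timer $t_1,\dots,t_\ell$ of height $\theta B$ on $t_0$.

We call $x_i$ *trapped* if it uses its second move. Write $h=\gamma u(t_\ell)$, so that this move is worth $\omega_i=h-c_i$. The module is *busy* if one of $t_1,\dots,t_\ell$ holds or if $t_0$ passes to an amplifier that holds. A busy module satisfies $h>\gamma\theta^{\ell+1}B/2>3$.

The module is at *level* $0$ if all $x_i$ are trapped and no amplifier holds. It is at *level* $f\ge1$ if three conditions hold: $x_i$ is trapped exactly for $i>f$; $y_i$ uses its move exactly for $i>f$; and an amplifier holds only if $t_0$ passes to it.

**Lemma 12.** *Consider any configuration with $-6\le u(x_0)\le0$. All values in the module lie in $[-6,B]$, we have $h\ge-3/4$, and*
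$$\gamma\omega_{i-1}<\omega_i,\qquad\max\{\omega_{i-1},\theta\omega_{i-1}\}<h-d_i\qquad(2\le i\le K). \tag{9}$$
*If moreover $\gamma u(x_0)<\omega_1$, then an improvement puts the module at level $0$.*

*Proof.* Let $U$ be the least number with $U\ge6$ such that all values in the module are at least $-U$. Then $h\ge-U/8$, so every value in the module is at least $\min\{-\gamma U,-3-U/8\}>-U$. Hence $U=6$ and $h\ge-3/4$. A state that holds has a value of at most $B$. Every other value is at most $\gamma$ or $\theta$ times another value, so none exceeds $B$. The inequalities (9) follow from
$$\omega_i-\gamma\omega_{i-1}=\frac{h+4-c_{i-1}}H>0,\qquad h-d_i-\theta\omega_{i-1}=\frac hG-d_i+\theta c_{i-1}>0,\qquad d_i<c_{i-1}.$$

Suppose that $\gamma u(x_0)<\omega_1$. By (9) and induction on $i$, we have $\gamma u(x_{i-1})<\omega_i$ and $u(x_i)\le\omega_i$. An improvement thus traps every $x_i$. By (9), the bound $u(x_{i-1})\le B$, and Lemma 5(c), no amplifier holds afterwards. $\blacksquare$

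**Lemma 13.** *Suppose that at time $n$ the module is at level $f$ and its input has the value $0$. At time $n+1$, the module is*

1. *at level $f$, if no improvement occurs;*
2. *at level $0$, if an improvement occurs and the module was busy;*
3. *at level $\min\{f+1,K\}$ otherwise. If also $1\le f<K$, it is busy at the times $n+1,\dots,n+1+\ell$.*

*Proof.* In case 1, the actions are unchanged and no amplifier holds, by Lemma 5(c). In case 2, we have $\omega_1>0$, and Lemma 12 applies.

In case 3, no state of the module holds at time $n$. All rewards in use are thus nonpositive, and $h\le0$. We have $u(x_i)=0$ for $i\le f$ and $u(x_i)=\omega_i$ for $i>f$. Since all $\omega_i$ are negative, (9) shows that the improvement traps $x_i$ exactly for $i>f+1$. Lemma 5(d) shows that $y_i$ passes for $i\le f$, and Lemma 5(a) shows that $y_i$ uses its move for $i>f+1$.

If $1\le f<K$, then $y_{f+1}$ holds by Lemma 5(b). At time $n$, its value $h-d_{f+1}$ was the unique smallest value of an amplifier. Hence $t_0$ passes to $y_{f+1}$, and $u^{n+1}(t_0)=\theta B$. The last claim follows from Lemma 6. $\blacksquare$

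*Proof of Theorem 11.* Take modules $1,\dots,D$, and multiply the rewards of module $j$ by $2^{1-j}$. The input of module $1$ is a sink, and the input of module $j+1$ is the state $x_K$ of module $j$. Module $1$ starts at level $0$. There are $D(2K+\ell)+1\le D(H+G\ln G)$ states.

Consider a run of finite cost $N$ on the RMDP of Lemma 4. If nature passes everywhere, a trapped state has a value of at most $-2\cdot2^{1-D}\le-3H^2\delta$. Hence no state is trapped at time $N$.

We construct times $0=\sigma_0<\sigma_1<\dots<\sigma_D\le N$ such that module $j$ is at level $0$ at time $\sigma_{j-1}$ and its input has the value $0$ from $\sigma_{j-1}$ to $N$. Suppose that $\sigma_{j-1}$ is given. By Lemma 13, module $j$ is at some level throughout this period, and it is at level $K$ at time $N$. Let $\sigma_j\le N$ be the last time at which it enters level $K$.

On its last ascent from level $0$, the module visits all levels in order. It spends at least $\ell+1$ steps at each of the levels $2,\dots,K-1$, because an earlier improvement would return it to level $0$. Therefore
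$$\sigma_j-\sigma_{j-1}\ge(K-2)(\ell+1).$$

At time $\sigma_j-1$, module $j$ is at level $K-1$ and is not busy. In its own units, $u(x_K)=h-2\in[-11/4,-2]$. In the units of module $j+1$, this input lies in $[-11/2,-4]$, and $-4\gamma<-15/4\le\omega_1$. By Lemma 12, the improvement at time $\sigma_j$ puts module $j+1$ at level $0$, whatever its history. Its input has the value $0$ from then until time $N$. This completes the induction.

The theorem follows from $K-2\ge H/5$ and $\ell+1\ge(G-1)\ln(G/20)$. $\blacksquare$

Lemma 13 also shows that a run with all $m_k\le\ell$ never takes the first module beyond level $2$. With such a limit on the inner steps, PPI fails forever on one fixed instance.

## 8 Lower Bound: Arbitrary Update Orders

In Algorithm 1, nature updates before every linear system. One could instead reuse the previous kernel, put nature in the outer loop, or let the two players alternate best responses. This section covers all these variants.

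Consider an sa-rectangular RMDP and a starting pair $(\pi^0,p^0)$, and write $u^n=v(\pi^n,p^n)$. A *schedule* names, for every time $n\ge1$, one or both of the players. If the agent is named, $\pi^n$ is greedy for $u^{n-1}$. If nature is named, every row of $p^n$ is a worst case for $u^{n-1}$. A player who is not named keeps the previous choice. In our instance, it makes no difference whether the agent is greedy against the worst kernel or against the current one.

**Theorem 14.** *Let $W=\ln(H/8)/\ln(1/\lambda)$. For every $\delta>0$, there are an RMDP in $\mathcal C(\gamma,1)$ with at most two actions per state and a starting pair such that, under every schedule, $\pi^n$ is not $\delta$-optimal for any*
$$n\le W\left(\frac{\ln\bigl(1/(3H^3\delta)\bigr)}{5\ln(1/\lambda)}-1\right). \tag{10}$$

In the regime of Theorem 1, the right side is $(\frac15-o(1))H^2\ln H\ln(1/\delta)$.

We use networks with $\tau=1$ in which every state either has only moves and belongs to the agent, or has a single gate with $b=\infty$ and belongs to nature. All options are then deterministic, and we write them as pairs (destination, reward). The agent's rewards will be nonpositive, nature's rewards will be nonnegative, and every state will have an option with reward $0$. Exchanging the players and negating the rewards preserves these properties, so it suffices to describe each construction for one player.

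Fix a schedule in which both players update infinitely often. Let $\mathsf A(a)$ and $\mathsf N(a)$ be the first times after $a$ at which the agent and nature update. The function $R(a)=\max\{\mathsf A(a),\mathsf N(a)\}$ is nondecreasing, and we write $R^i$ for its iterates.

An *agent signal* $(a,e)$ is a state whose value, in every run, is $-e$ at the times $a,\dots,\mathsf A(a)-1$ and $0$ afterwards. It is *exposed* if $\mathsf A(a)=R(a)$. Nature signals are defined symmetrically, with the value $+e$. As in Section 6, a relay turns an agent signal $(a,e)$ into an agent signal $(\mathsf A(a),\lambda e)$.

**Lemma 15.** *Suppose that there is an exposed signal $(a,e)$ with $e\le1/H$.*

1. *There is an exposed signal $(R(a),\lambda e)$.*
2. *If $R^5(a)-a\le W$, there is an exposed signal $(a',e)$ with $a<a'\le R^5(a)$.*

*Proof.* By symmetry, assume that the given signal $x_0$ belongs to the agent.

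For part 1, a relay gives an agent signal $(R(a),\lambda e)$. Consider also a state of nature with the options $(o,0)$ and $(x_0,\lambda e)$. Nature updates at least once in $(a,R(a)]$. These updates pick the second option, and all later ones pick the first. The state is therefore a nature signal $(R(a),\lambda e)$. At least one of these two signals is exposed.

For part 2, put $b_0=\mathsf A(a)$ and $b_j=\mathsf A(b_{j-1})$. Successive relays $x_1,x_2,\dots$ are agent signals $(b_{j-1},\lambda^je)$. By induction, $u(x_j)\le-\lambda^je$ at all times $a,\dots,b_j-1$. Let $j\ge1$ be the least index such that nature updates in $(b_j,b_{j+1}]$, and put $e'=\lambda^je$. Add a state $y$ of the agent and a state $w$ of nature:
$$y:\ (o,-e'/2),\ (w,0);\qquad\qquad w:\ (x_j,0),\ (y,e'/4).$$

While $u(x_j)\le-e'$, the value of $y$ is $-e'/2$, or $\gamma^2u(x_j)$, or positive. It thus exceeds $u(x_j)$, and nature prefers $x_j$ at $w$. Since nature updates in $(a,b_0]$, the state $w$ points to $x_j$ at time $b_j-1$. The agent therefore picks $o$ at time $b_j$.

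From then on, $u(x_j)=0$. Nature's updates in $(b_j,b_{j+1}]$ pick $y$, because $e'/4-\gamma e'/2<0$. At time $b_{j+1}-1$ we have $u(w)\ge-e'/4$, so the agent picks $w$ at time $b_{j+1}$. The resulting cycle gives
$$u(w)=\frac{e'}{4(1-\gamma^2)}\in\Bigl[\frac{He'}8,\ 1\Bigr].$$
Nature's next update returns to $x_j$, and both new states keep the value $0$ afterwards. Hence $w$ is a nature signal that starts at time $b_{j+1}$.

Relay this signal $i\ge0$ times, until it is exposed, and let $a'$ be its starting time. We have $b_1\le R^2(a)$. The choice of $j$ gives $b_j<\mathsf N(b_1)\le R^3(a)$, and so $b_{j+1}\le R^4(a)$. The choice of $i$ gives $a'<\mathsf A(b_{j+1})\le R^5(a)$. Consequently $i+j\le a'-a\le W$, and the size of the signal is at least $\lambda^WHe/8=e$. Scaling down the network makes it exactly $e$. $\blacksquare$

*Proof of Theorem 14.* Take a state with the rewards $0$ and $\mp1/H$ that leads to two different sinks and starts with the nonzero reward. This gives a signal $(0,1/H)$ for either player, and one of the two signals is exposed. Starting from it, apply part 2 of Lemma 15 whenever possible, and otherwise apply part 1 five times. A step of the second kind multiplies the size by $\lambda^5$ and advances time by more than $W$.

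Suppose that the agent updates at time $n$. Let $(a,e)$ be the last signal in this sequence with $a\le n-1$. Then $e\ge\lambda^{5n/W}/H$ and $n-1<R^5(a)$. At most four applications of part 1 give a state $x$ with $|u^{n-1}(x)|=e''\ge\lambda^4e$. If $u^{n-1}(x)<0$, add a relay. Otherwise, add a state of the agent with the options $(o,0)$ and $(x,-\lambda e'')$.

In both cases, $\pi^n$ picks an option with the reward $-\lambda e''$. Under (10), this reward is at most $-3H^2\delta$. If nature uses its options with reward $0$, the value of the new state is at most this reward. The initial policy makes a similar mistake at the agent signal $(0,1/H)$.

As in Theorem 7, take the disjoint union over all times up to (10) and all finite schedules of that length, each continued by simultaneous updates. The proof of Lemma 4 applies unchanged. The starting pair is the initial configuration, with nominal rows for all moves. $\blacksquare$

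## 9 Conclusion

When nature's MDP is solved by warm-started policy iteration, the worst-case cost of PPI exceeds the guarantee of value iteration by a factor of $(3+o(1))\tau H\ln H$. Geometric tolerances with a ratio slightly above $\gamma$ attain this cost, and no stopping rule improves on it. For $\tau=1$, reordering the greedy updates can save at most a constant factor. A method that is linear in the horizon must therefore use some other operation, such as the value iteration steps in the safeguard of Badger et al. (2025).

These are worst-case results. They do not conflict with the speedups that Ho et al. (2021) observe, particularly when many actions make improvements much more expensive than evaluation steps. Our instances use rewards that depend on the successor state, as the model of Ho et al. permits, and we do not determine the cost without such rewards. Two further questions remain open. One is the cost of PPI when nature's MDP is solved by modified policy iteration with few sweeps. The other is whether the constant $3$ is attained by instances of polynomial size.

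## References

A. Asadi, K. Chatterjee, A. Montaseri, and A. Shafiee. On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459, 2026.

K. Badger, J. Huang, and M. Petrik. Convergence of fast policy iteration in Markov games and robust MDPs. arXiv:2508.06661, 2025.

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

A. Condon. On algorithms for simple stochastic games. In *Advances in Computational Complexity Theory*, 1993.

J. Fearnley. Exponential lower bounds for policy iteration. In *ICALP*, 2010.

O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *LICS*, 2009.

M. Gargiani, R. Sieber, E. Balta, D. Liao-McPherson, and J. Lygeros. Inexact policy iteration methods for large-scale Markov decision processes. arXiv:2404.06136, 2024.

T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), 2013.

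C. P. Ho, M. Petrik, and W. Wiesemann. Partial policy iteration for $L_1$-robust Markov decision processes. *Journal of Machine Learning Research*, 22, 2021. arXiv:2006.09484.

C. P. Ho, M. Petrik, and W. Wiesemann. Efficient algorithms for robust Markov decision processes with $s$-rectangular ambiguity sets. arXiv:2602.05591, 2026.

A. J. Hoffman and R. M. Karp. On nonterminating stochastic games. *Management Science*, 12(5), 1966.

G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

D. L. Kaufman and A. J. Schaefer. Robust modified policy iteration. *INFORMS Journal on Computing*, 25(3), 2013.

R. Munos. Error bounds for approximate policy iteration. In *ICML*, 2003.

M. A. Pollatschek and B. Avi-Itzhak. Algorithms for stochastic games with geometrical interpretation. *Management Science*, 15(7), 1969.

E. L. Porteus. Bounds and transformations for discounted finite Markov decision chains. *Operations Research*, 23(4), 1975.

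M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

J. van der Wal. Discounted Markov games: Generalized policy iteration method. *Journal of Optimization Theory and Applications*, 25(1), 1978.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 38(1), 2013.

A. Winnicki and R. Srikant. A new policy iteration algorithm for reinforcement learning in zero-sum Markov games. arXiv:2303.09716, 2023.

H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026a.

H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026b.
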